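\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\newtheorem*{prop*}{Proposition}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbf{E}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\title{Churn Guarantees via Two Adjacent Students}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deployed classifier is replaced, the new model should be accurate and should also stay close to the predictions of the old one (i.e.\ have low ``churn''). Jiang et al.\ (2022) showed that both goals can be met by distilling the old model with a grid of mixing coefficients and ensembling the resulting students. Their proof uses the KKT conditions to construct an approximate equilibrium of a Lagrangian game. In this paper, we prove their theorem in full by averaging two inequalities, which belong to adjacent students on opposite sides of the churn limit. The proof adapts the bi-point technique from approximation algorithms. It uses no duality theorem and no auxiliary lemma, and it gives explicit constants.
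\end{abstract}

\section{Introduction}

A production model is usually retrained many times, and each prediction that changes between versions may have to be reviewed or may disturb a downstream system. It is therefore natural to minimize the risk of the new model subject to a limit on its \emph{churn}, the divergence of its predictions from those of the base model.

\citet{jiang2022} showed that knowledge distillation \citep{hinton2015} solves this constrained problem. Their algorithm trains one student for each coefficient in a grid, using a mixture of the true labels and the base model's predictions. It then returns the best convex combination of students that meets the churn limit on the sample. Their main theorem (Theorem 2 of that paper) says that the output is nearly optimal and nearly feasible. The proof obtains a Lagrange multiplier for the ensembling step, bounds it, rounds it to the grid, and establishes two approximate equilibrium conditions.

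In this paper, we observe that there is no need to characterize the best ensemble, because it suffices to exhibit one good ensemble. On a sufficiently fine grid, the first student meets the churn limit and the last has minimal empirical risk. If the last student exceeds the limit, then two adjacent students lie on opposite sides of it. These two minimize almost the same loss. We average their optimality inequalities with weights that cancel the churn terms, and what remains is the desired bound on the risk.

The paper contributes the following:
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \citet{jiang2022}, for the same algorithm and grid and with no added assumption.
\item We obtain an explicit bound, in which the generalization error of the risk is no longer multiplied by a factor depending on the churn limit.
\item As a by-product, we show that an explicit mixture of two students has the same guarantee and can be found by training logarithmically many students.
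\end{itemize}

\section{Related Works}

{\bf Prediction Churn.} \citet{fard2016} reduce churn by regularizing towards the predictions of an earlier model, and \citet{goh2016} impose a churn constraint during training. The formulation, algorithm and guarantee studied here are due to \citet{jiang2022}, whose proof is the only earlier one we know of. Commented-out passages in their arXiv source also suggest implementing the ensembling step by mixing the two students on either side of the limit, and locating them by binary search. Those passages do not derive a guarantee from this pair.

{\bf Constrained Learning.} Guarantees for constrained classifiers are commonly derived from approximate equilibria of a Lagrangian game \citep{agarwal2018,cotter2019}. \citet{cotter2019} also use linear programming to shrink a given mixture to $q+1$ models when there are $q$ constraints. Shrinking starts from a mixture already known to be good, whereas here the task is to show that a good mixture exists.

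{\bf Lagrangian Relaxation.} \citet{everett1963} observed that an optimizer of a Lagrangian is optimal for the budget it uses. In their work on $k$-median, \citet{jain2001} take solutions for two nearby multipliers, one under budget and one over, and form the convex combination that uses the budget exactly. This is known as a \emph{bi-point} solution; see \citet{kulik2015} for an account of related arguments. The averaging idea in our proof comes from this literature. Our contribution is to show that it can replace the whole equilibrium analysis of the churn guarantee. We do not invoke any result of these papers.

\section{Distillation under a Churn Constraint}
\label{sec:setup}

We recall the setting of \citet{jiang2022}. Let $D$ be a distribution on $\mathcal{X}\times[m]$, let $\Delta_m$ be the probability simplex with $m$ coordinates, and let $\cH$ be a class of classifiers $\h:\mathcal{X}\to\Delta_m$. We are given a base classifier $\g$, a churn limit $\epsilon>0$, and a scoring function $\phi:\Delta_m\to[0,B]^m$ with $B>0$. The risk and churn of $\h$ are
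\[
R(\h)=\E\big[\phi_y(\h(x))\big],\qquad
C(\h)=\E\big[\g(x)\cdot\big(\phi(\h(x))-\phi(\g(x))\big)\big],
\]
where $(x,y)\sim D$. The goal is to minimize $R$ over $\cH$ subject to $C(\h)\le\epsilon$. We write $\hat R$ and $\hat C$ for the corresponding averages over a sample $S=\{(x_i,y_i)\}_{i=1}^n$. The definitions give
\begin{equation}
0\le\hat R(\h)\le B,\qquad \hat C(\h)\le B,\qquad \hat C(\g)=0.
\label{eq:ranges}
\end{equation}
If $\phi$ is convex, meaning that each coordinate $\phi_y$ is convex, then so are $\hat R$ and $\hat C$.

Let $\e_y$ be the one-hot encoding of $y$. The distillation loss with coefficient $\lambda\in[0,1]$ is
\[
\hat\cL_\lambda(\h)=\frac1n\sum_{i=1}^n\big(\lambda\e_{y_i}+(1-\lambda)\g(x_i)\big)\cdot\phi(\h(x_i)).
\]
For a positive integer $L$, Algorithm~\ref{alg:main} minimizes this loss at the grid points
\[
\lambda_k=\max\Big\{\kappa,\frac kL\Big\},\quad k=1,\dots,L,
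\qquad\text{where}\quad\kappa=\frac{\epsilon}{\epsilon+2B}.
\]
If a coefficient repeats, its student may simply be listed again, which does not change the convex hull. Since $\hat\cL_\lambda(\h)$ equals $\lambda\hat R(\h)+(1-\lambda)\hat C(\h)$ plus a term independent of $\h$, the students satisfy
\begin{equation}
\lambda_k\hat R(\h_k)+(1-\lambda_k)\hat C(\h_k)\;\le\;
\lambda_k\hat R(\h)+(1-\lambda_k)\hat C(\h)\qquad\text{for all }\h\in\cH.
\label{eq:student}
\end{equation}

\begin{algorithm}[t]
\caption{Churn reduction by distillation \citep{jiang2022}}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} sample $S$, base classifier $\g$, churn limit $\epsilon$, grid $\lambda_1,\dots,\lambda_L$
\State For each $k$, let the student $\h_k$ be a minimizer of $\hat\cL_{\lambda_k}$ over $\cH$
\State Return a minimizer $\hat\h$ of $\hat R$ among the convex combinations $\h$ of $\h_1,\dots,\h_L$ with $\hat C(\h)\le\epsilon$
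\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

We first state the guarantee and then compare our proof with the original one. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Optimality and Feasibility}

\begin{thm}
\label{thm:main}
Let $\phi:\Delta_m\to[0,B]^m$ be convex, and let $\cH$ be convex with $\g\in\cH$. Fix $\delta\in(0,1)$, and suppose that with probability at least $1-\delta$ over $S\sim D^n$,
\begin{equation}
|R(\h)-\hat R(\h)|\le\Delta_R,\qquad |C(\h)-\hat C(\h)|\le\Delta_C
\qquad\text{for all }\h\in\cH,
\label{eq:gen}
\end{equation}
where $\Delta_R=\Delta_R(n,\delta)$ and $\Delta_C=\Delta_C(n,\delta)$. Let $\tilde\h\in\cH$ satisfy $C(\tilde\h)\le\epsilon$, and let $L\ge1$. Then with probability at least $1-\delta$, any classifier $\hat\h$ returned by Algorithm~\ref{alg:main} satisfies
\begin{align*}
\textbf{Optimality:}\quad &R(\hat\h)\le R(\tilde\h)+2\Delta_R+\Big(1+\frac{2B}{\epsilon}\Big)\Big(\Delta_C+\frac{2B}{L}\Big),\\
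\textbf{Feasibility:}\quad &C(\hat\h)\le\epsilon+\Delta_C.
\end{align*}
\end{thm}

The excess risk here is at most $2\,(1+\frac{2B}{\epsilon})(\Delta_R+\Delta_C+\frac BL)$. Taking $\tilde\h$ to be an optimal-feasible classifier in $\cH$ therefore gives Theorem 2 of \citet{jiang2022}, with the constant $2$ in place of their $\cO(\cdot)$. Their setting also takes $\phi$ to be strictly proper, which we do not need.

Like the original, the theorem concerns a returned classifier, so it presupposes that the minimizers in Algorithm~\ref{alg:main} exist. Our proof shows that Step 3 has a feasible point whenever $L\ge1+2B/\epsilon$. On a coarser grid it may have none, for example when $L=1$ and the only student exceeds the limit. One can then return $\g$, which satisfies both bounds because $C(\g)=0$ and the allowed excess risk is larger than $B$.

The proof constructs a good ensemble explicitly, so most of the students need not be trained.

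\begin{prop}
\label{prop:bisection}
Under the assumptions of Theorem~\ref{thm:main}, let $L\ge1+2B/\epsilon$. A mixture of at most two students that satisfies both guarantees can be found by training at most $2+\lceil\log_2L\rceil$ students, without solving the convex program in Step 3.
\end{prop}

\subsection{Advantage over the Equilibrium Argument}

The proof of \citet[Appendix A.2]{jiang2022} has four stages:
\begin{enumerate}
\item The KKT conditions for Step 3 supply a multiplier satisfying stationarity and complementary slackness (their Lemma 5).
\item A strictly feasible point is used to bound this multiplier (also Lemma 5).
\item The multiplier is rounded to the grid, and both equilibrium conditions are transferred from the sample to the population (their Lemma 6).
\item The two approximate conditions are combined into a risk bound.
\end{enumerate}
We keep three elementary observations from that proof: inequality \eqref{eq:student}, the comparison of the first student with $\g$, and the one-line argument for feasibility. We replace the four stages by a sign change in a finite sequence and one weighted average. The only coefficients that appear are the grid points, which are at least $\kappa$ by definition, so there is no multiplier to construct, bound or round. Nor is a separation, minimax or continuity argument needed, as convexity enters only through its defining inequality. Finally, we pass from $\hat R$ to $R$ only after dividing by the mixing coefficient, which is why $\Delta_R$ escapes the factor $1+2B/\epsilon$.

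\medskip
\noindent{\bf Conclusion}: The optimality and feasibility guarantee for churn reduction by distillation follows from the defining inequalities of two adjacent students, and those two students already attain it.

\medskip
\noindent{\bf Reproducibility Statement}: This paper has no experiments. The proofs use only the definitions in Section~\ref{sec:setup} and the hypotheses of Theorem~\ref{thm:main}.

\newpage
\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{thm*}[Restated]
Let $\phi:\Delta_m\to[0,B]^m$ and $\cH$ be convex, and let $\g,\tilde\h\in\cH$ with $C(\tilde\h)\le\epsilon$. Put $\eta=\Delta_C+2B/L$, and recall that $1/\kappa=1+2B/\epsilon$. For every sample satisfying \eqref{eq:gen}, any output $\hat\h$ of Algorithm~\ref{alg:main} has
\[
R(\hat\h)\le R(\tilde\h)+2\Delta_R+\eta/\kappa
\qquad\text{and}\qquad
C(\hat\h)\le\epsilon+\Delta_C.
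\]
\end{thm*}

\begin{proof}
Since $\hat\h\in\cH$ and $\hat C(\hat\h)\le\epsilon$, feasibility follows from \eqref{eq:gen}. If $1/L>\kappa$, then $\eta/\kappa>B\ge R(\hat\h)$ and optimality is trivial, so assume $\lambda_1=\kappa$. It suffices to find a convex combination $\bar\h$ of the students with
\begin{equation}
\hat C(\bar\h)\le\epsilon\qquad\text{and}\qquad\hat R(\bar\h)-\hat R(\tilde\h)\le\eta/\kappa.
\label{eq:goal}
\end{equation}
Indeed, Step 3 then gives $\hat R(\hat\h)\le\hat R(\bar\h)$, and applying \eqref{eq:gen} to $\hat\h$ and $\tilde\h$ adds $2\Delta_R$.

Write $r_k=\hat R(\h_k)-\hat R(\tilde\h)$ and $c_k=\hat C(\h_k)-\epsilon$. Taking $\h=\g$ in \eqref{eq:student} and using \eqref{eq:ranges} gives $\hat C(\h_1)\le\kappa B/(1-\kappa)=\epsilon/2$, so $c_1\le0$. Taking $\h=\tilde\h$ and using $\hat C(\tilde\h)\le\epsilon+\Delta_C$ gives
\begin{equation}
\lambda_kr_k+(1-\lambda_k)c_k\le\Delta_C\qquad\text{for every }k.
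\label{eq:first}
\end{equation}

If $c_L\le0$, then $\bar\h=\h_L$ satisfies \eqref{eq:goal}, by \eqref{eq:first} with $\lambda_L=1$. Otherwise there is a $k$ with $c_k\le0<c_{k+1}$. We have $0\le\lambda_{k+1}-\lambda_k\le1/L$, and $c_{k+1}-r_{k+1}\le2B$ by \eqref{eq:ranges}. Hence \eqref{eq:first} at index $k+1$ gives
\begin{equation}
\lambda_kr_{k+1}+(1-\lambda_k)c_{k+1}
\;\le\;\Delta_C+(\lambda_{k+1}-\lambda_k)(c_{k+1}-r_{k+1})\;\le\;\eta.
\label{eq:second}
\end{equation}
Choose $t\in[0,1]$ with $tc_k+(1-t)c_{k+1}=0$, and average \eqref{eq:first} and \eqref{eq:second} with weights $t$ and $1-t$. The churn terms cancel, leaving
\[
tr_k+(1-t)r_{k+1}\le\eta/\lambda_k\le\eta/\kappa.
\]
By convexity of $\hat C$ and $\hat R$, the mixture $\bar\h=t\h_k+(1-t)\h_{k+1}$ satisfies \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bisection}}

\begin{prop*}[Restated]
Under the assumptions of Theorem~\ref{thm:main}, let $L\ge1+2B/\epsilon$. A mixture of at most two students that satisfies both guarantees can be found by training at most $2+\lceil\log_2L\rceil$ students, without solving the convex program in Step 3.
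\end{prop*}

\begin{proof}
Here $\lambda_1=\kappa$, so $c_1\le0$ as above. Train $\h_1$ and $\h_L$, and return $\h_L$ if $c_L\le0$. Otherwise maintain indices $i<j$ with $c_i\le0<c_j$, starting from $(1,L)$. While $j>i+1$, train the student with index $s=\lfloor(i+j)/2\rfloor$, and set $i=s$ if $c_s\le0$ and $j=s$ otherwise. After at most $\lceil\log_2L\rceil$ rounds we have $j=i+1$. Return $t\h_i+(1-t)\h_j$ with $t=c_j/(c_j-c_i)$.

The preceding proof applies to any $k$ with $c_k\le0<c_{k+1}$. Thus in both cases the returned classifier satisfies \eqref{eq:goal} whenever \eqref{eq:gen} holds. It lies in $\cH$, so \eqref{eq:gen} gives both guarantees.
\end{proof}

\end{document}
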